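# Nowhere-Zero Equal-Flows in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every bridgeless graph has a nowhere-zero flow with values at most 5, and every 6-edge-connected graph has one with values at most 2. We ask what remains of these classical theorems for *equal-flows*, in which all arcs leaving a vertex carry the same integer. The first has no analogue: there are infinitely many 2-connected planar cubic graphs on which every nowhere-zero equal-flow, in any orientation, uses a value of at least $n^{1/5}$, where $n$ is the number of vertices. The second fails at every constant connectivity but survives at logarithmic connectivity. For an absolute constant $C$, every $(C\log n)$-vertex-connected graph has a nowhere-zero equal-flow with values in $\{1,2\}$. This is optimal up to the constant: for each fixed $K\ge2$, the vertex connectivity needed to guarantee values at most $K$ is $\Theta(\log n)$.

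## 1 Introduction

Consider a plant whose stations are joined by conveyor belts. The designer chooses the direction of each belt. During one production cycle, each station deals the items it receives equally among its outgoing belts. Items are indivisible, nothing may accumulate, and no belt may stand idle. The directions determine the ratios between the loads, and integrality then determines how large the loads must be. A poor choice can force exponentially large loads. How much capacity is needed if the directions are chosen well?

For given directions, this is the setting of Srinathan, Goundan, Ashwin Kumar, Nandakumar and Pandu Rangan [13]. They introduced equal-flows, proved that maximizing them is NP-hard, and sought counterparts of the decomposition, augmenting path and max-flow min-cut theorems. Their *thickness* of a source arc measures the scaling that integrality forces. We treat the orientation as a choice, which leads to another part of flow theory: the nowhere-zero flows of Tutte [15].

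Let $\operatorname{eq}(G)$ be the least capacity that suffices for an undirected graph $G$ with $n$ vertices. We prove the following.

* There are infinitely many 2-connected planar cubic graphs with $\operatorname{eq}(G)\ge n^{1/5}$ (Theorem 1). Thus Seymour's 6-flow theorem has no equal-flow analogue.
* Every $(C\log n)$-vertex-connected graph has $\operatorname{eq}(G)\le2$ (Theorem 3). More generally, the values 1 and 2 realize every vector of even supplies and demands that asks at most half a unit per edge of each cut.
* Vertex connectivity $o(\log n)$ guarantees no constant bound at all (Theorem 2 and Corollary 1).

To our knowledge, this optimization over orientations has not been studied before.

## 2 The Nowhere-Zero-Equal-Flow Problem

We first recall the classical problem. A *nowhere-zero $k$-flow* on a graph consists of an orientation and an amount in $\{1,\dots,k-1\}$ on each arc, such that inflow equals outflow at every vertex. Seymour [12] proved that every bridgeless graph has a nowhere-zero 6-flow. Lai and Zhang [9] and Alon, Linial and Meshulam [1] obtained 3-flows from logarithmic edge connectivity. Thomassen [14] then showed that edge connectivity 8 suffices, and Lovász, Thomassen, Wu and Zhang [10] lowered this to 6.

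Our graphs are connected and loopless, have $n\ge2$ vertices, and may have parallel edges. The term *$k$-connected* refers to vertex connectivity, with $k$ rounded up if necessary, and $\log$ has base 2.

**Definition 1.** A *nowhere-zero equal-flow* on $G=(V,E)$ consists of an orientation and *values* $x:V\to\{1,2,\dots\}$ such that, when each arc $(u,v)$ carries $x(u)$, inflow equals outflow at every vertex. The *equal-flow number* $\operatorname{eq}(G)$ is the minimum of $\max_v x(v)$ over all such flows.

**Definition 2 (Nowhere-Zero-Equal-Flow).**
*Instance:* A graph $G$ and a positive integer $K$.
*Question:* Is $\operatorname{eq}(G)\le K$?

A positive answer gives a nowhere-zero $(K+1)$-flow, but the classical methods do not give the converse. They add flows supported on different subgraphs, contract subgraphs, and split off edges. Each of these operations can destroy the equality of the outgoing amounts. Indeed, the logarithmic hypothesis that was eventually removed from the classical 3-flow theorem turns out to be necessary here.

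## 3 Nowhere-Zero Equal-Flow Theory

In this section we settle existence and collect the elementary facts behind our lower bounds.

### 3.1 Existence

For a fixed strongly connected orientation, the admissible vectors $x$ are the *period vectors* of Björner and Lovász [2]. They are the multiples of a single primitive vector. One admissible choice takes $x(v)$ to be the number of spanning arborescences directed towards $v$; see Farrell and Levine [5].

If one arc $(u,v)$ is replaced by a source arc $(s,v)$ and a terminating arc $(u,t)$, the primitive vector becomes the atomic equal-flow of [13]. The amount on $(s,v)$ is then the thickness of that arc. So $\operatorname{eq}(G)$ is the least uniform capacity into which this atomic flow fits for some orientation.

**Observation 1.** *A graph has a nowhere-zero equal-flow if and only if it is bridgeless. Every bridgeless cubic graph has $\operatorname{eq}(G)\le2^{n/2}$.*

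*Proof.* A bridge carries no flow. A bridgeless graph has a strongly connected orientation by Robbins' theorem. The number of arborescences towards a vertex is at most the product of all out-degrees, which is $2^{n/2}$ in the cubic case. □

### 3.2 Vertices of Prime Degree

Clearly $\operatorname{eq}(G)=1$ exactly when all degrees are even. Odd degrees impose divisibility conditions.

**Lemma 1.** *Suppose that in a nowhere-zero equal-flow the vertex $v$ has prime degree $p$ and all its neighbours have the same value $y$. Then $p$ divides $x(v)+y$.*

*Proof.* Let $j$ be the out-degree of $v$, so that $0<j<p$. Conservation gives $jx(v)=(p-j)y$, that is, $j(x(v)+y)=py$. □

In particular, two vertices joined by $p$ parallel edges have equal-flow number at least $p/2$. When parallel edges are allowed, therefore, no assumption of large edge connectivity can bound $\operatorname{eq}(G)$.

### 3.3 Insertion

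**Definition 3.** Let $G$ and $G'$ be disjoint bridgeless graphs, and let $u'v'$ be a marked edge of $G'$. To *insert* $G'$ into an edge $uv$ of $G$, delete $uv$ and $u'v'$, and add $uu'$ and $vv'$.

Insertion preserves the properties of being simple, cubic, planar and bridgeless.

**Lemma 2.** *A nowhere-zero equal-flow on the resulting graph induces nowhere-zero equal-flows on $G$ and $G'$ with the same vertex values. In these flows, $uv$ and $u'v'$ carry the same amount.*

*Proof.* The two new edges form a cut, so they carry the same amount in opposite directions. Suppose they are directed $u\to u'$ and $v'\to v$. Replace them by $u\to v$ and $v'\to u'$ with that amount. Every vertex keeps its incoming and outgoing amounts. The other case is symmetric. □

## 4 The Equal-Flow Number Is Unbounded

### 4.1 Planar Cubic Graphs

The *prism* consists of two triangles joined by three disjoint edges, its *rungs*. We measure amounts in such a way that a rung never carries the largest one. For a positive rational $q$, put

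$$\ell(q)=\nu_2(q)+4\nu_5(q)+4\nu_7(q),$$

where $\nu_p$ is the $p$-adic valuation. Then $\ell(qq')=\ell(q)+\ell(q')$. For positive integers $m$ we have $0\le\ell(m)\le4\log_5m$, since $2^4>5$ and $7>5$. Write $f(e)$ for the amount on an edge $e$.

**Lemma 3.** *In every nowhere-zero equal-flow on the prism, some triangle edge $e'$ satisfies $\ell(f(e'))\ge\ell(f(e))+1$ for all three rungs $e$.*

*Proof.* Scaling the flow by a positive rational does not change differences of $\ell$. The rungs form a cut, so one triangle $u_1u_2u_3$ has one entering rung, say at $u_1$, and two leaving rungs.

If a triangle is oriented transitively, its source must have an entering rung and its sink a leaving rung. Hence, up to exchanging $u_2$ and $u_3$, there are two cases.

*Case 1: $u_1\to u_2\to u_3\to u_1$.* Scale so that $u_3$ has value 1. Then $u_2$ has value 2 and $u_1$ has value 4. The rungs carry $3,2,1$, on which $\ell\le1$. The edge $u_1u_2$ carries 4, and $\ell(4)=2$.

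*Case 2: $u_1\to u_2$, $u_1\to u_3$ and $u_2\to u_3$.* Scale so that the entering rung carries 4. Then $u_1,u_2,u_3$ have values $2,1,3$. The rungs carry $4,1,3$, on which $\ell\le2$. The other triangle receives 1 and 3 and emits 4.

If that triangle is cyclic, the vertex with the leaving rung sends 4 on each of two arcs. It therefore receives 8 along a triangle edge.

If it is transitive, its source receives some $\alpha\in\{1,3\}$ and sends $\alpha/2$ to each of the other two vertices. Its middle vertex also receives $4-\alpha$ along a rung, and so forwards $4-\alpha/2\in\{7/2,5/2\}$ along a triangle edge.

Since $\ell(8)=\ell(7/2)=\ell(5/2)=3$, the lemma follows. □

**Theorem 1.** *There are infinitely many simple 2-connected planar cubic graphs $G$ with $\operatorname{eq}(G)\ge n^{1/5}$, where $n=|V(G)|$.*

*Proof.* Let $G_1$ be the prism with one rung marked. To obtain $G_{h+1}$, take a prism with one rung marked and insert a copy of $G_h$ into each of its six triangle edges. These graphs are simple, planar, cubic and bridgeless, hence 2-connected. The graph $G_h$ has $n_h=6+6^2+\dots+6^h\le7^h$ vertices.

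*Claim.* If $e$ is the marked edge of $G_h$, every nowhere-zero equal-flow on $G_h$ uses a value $m$ with $\ell(m)\ge\ell(f(e))+h$.

*Proof of the claim.* For $h=1$ this is Lemma 3. A flow on $G_{h+1}$ induces flows on the outer prism and on the six copies of $G_h$, by Lemma 2. By Lemma 3, the marked edge $e'$ of some copy has $\ell(f(e'))\ge\ell(f(e))+1$. Apply the induction hypothesis to that copy.

Since $f(e)$ is a positive integer, the claim gives $4\log_5m\ge h$. As $5^5>7^4$, we obtain $m\ge5^{h/4}\ge7^{h/5}\ge n_h^{1/5}$. □

### 4.2 Highly Connected Graphs

**Theorem 2.** *Let $K\ge2$, let $p>2K$ be prime, and let $n\ge(\mathrm eK)^p+Kp$. There is a simple $p$-connected bipartite graph on $n$ vertices with $\operatorname{eq}(G)>K$.*

*Proof.* Take $N=K(p-1)+1$ vertices, called points. For each set of $p$ points, add a vertex adjacent to exactly those points, called a block. There are $N+\binom Np\le Kp+(\mathrm eK)^p$ vertices so far. Duplicate blocks until there are $n$.

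Any two points have at least $\binom{N-2}{p-2}\ge N-2\ge p$ common neighbours, and every block has degree $p$. After deleting fewer than $p$ vertices, the remaining points therefore lie in one component, and each remaining block has a neighbour among them. So the graph is $p$-connected.

If all values are at most $K$, some $p$ points share a value $y$. For a block $v$ adjacent to these points, Lemma 1 gives $p\le x(v)+y\le2K$, a contradiction. □

## 5 Bounding the Equal-Flow Number

We now show that logarithmic vertex connectivity removes every obstruction.

For a graph $J$ and a vertex set $S$, let $\delta_J(S)$ be the number of edges with exactly one end in $S$. For a vector $b$, write $b(S)=\sum_{v\in S}b(v)$. The *boundary* of a flow is the vector of outflow minus inflow. Once values $x$ are fixed, the boundary of an orientation means the boundary obtained when each arc carries the value of its tail.

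**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $G=(V,E)$ be a $k$-connected graph on $n$ vertices, with $k\ge C\log n$. Let $b:V\to2\mathbb Z$ satisfy $|b(S)|\le\delta_G(S)/2$ for all $S\subseteq V$. Then there are values $x:V\to\{1,2\}$ and an orientation of $G$ with boundary $b$. In particular, $\operatorname{eq}(G)\le2$.*

Reversing an edge $uv$ changes its signed flow by $x(u)+x(v)$, which is 2, 3 or 4. We first show that, for suitably connected value classes, these different step sizes leave only two congruences to satisfy. We then choose the values at random and repair both congruences by changing a bounded number of them.

### 5.1 Tools

Call a real vector *$\gamma$-routable* in $J$ if it is the boundary of a real flow that sends at most $\gamma$ along each edge, in either direction. We use four known results.

**(F1)** A vector $b$ is $\gamma$-routable in $J$ if and only if $|b(S)|\le\gamma\delta_J(S)$ for all vertex sets $S$. This is Gale's theorem; see [11].

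**(F2)** Given two laminar families on $V$ and $y\in\mathbb R^V$, there is $z\in\mathbb Z^V$ with $\lfloor y(L)\rfloor\le z(L)\le\lceil y(L)\rceil$ for every member $L$ of either family. This follows from Edmonds' theorem that the incidence matrix of the union of two laminar families is totally unimodular; see [11], and compare Knuth's two-way rounding [8].

**(F3)** There is a constant $C_1\ge1$ such that every $(C_1\log n)$-edge-connected graph $J$ on at most $n$ vertices has a spanning tree $T$ with $\delta_T(S)\le\delta_J(S)/48$ for all $S$. Indeed, sample the edges independently with probability $1/72$. By Karger's theorem [7], with positive probability every cut has between $1/2$ and $3/2$ times its expected size. Any spanning tree of such a sample will do. The use of these *thin trees* for flow problems was proposed by Goddyn [6].

**(F4)** There are constants $0<c\le1/4$ and $C_0$ such that every $k$-connected graph on $n$ vertices with $k\ge C_0\log n$ has both of the following properties.

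* (a) It has a spanning bipartite $ck$-connected subgraph (Christoph, Hunter and Sudakov [4, Theorem 1.6]).
* (b) A uniformly random vertex subset induces a $ck$-connected subgraph with probability at least $0.9$ (Censor-Hillel et al. [3]; see also [4, Theorem 1.1]).

In [4] these results are stated with hypothesis $k=\omega(\log n)$ and conclusion $\Omega(k)$. The form above follows, since counterexamples for $C_0=j$ and $c=1/j$, with $j\to\infty$, would contradict those statements. We apply (F4) to underlying simple graphs.

### 5.2 Congruence Formulation

We begin with edges that all have the same step size.

**Lemma 4.** *Suppose that $x$ takes positive integer values and $x(u)+x(v)=w$ for every edge $uv$ of $J$. Let $a$ be the boundary of some orientation of $J$. If an integer vector $m$ is 1-routable in $J$ and $m\equiv a\pmod w$, then $m$ is the boundary of an orientation of $J$.*

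*Proof.* Take a real flow with boundary $m$, and let $g(u,v)\in[-1,1]$ be its signed amount on each arc $(u,v)$ of the given orientation. Put

$$z(u,v)=\frac{x(u)-g(u,v)}{w}\in[0,1].$$

The boundary of $z$ is the integer vector $(a-m)/w$. By the integrality theorem for flows, some $\{0,1\}$-valued $z'$ on the same arcs has this boundary. Reverse the arcs with $z'=1$. Each reversal changes a signed amount from $x(u)$ to $-x(v)=x(u)-w$, so the new boundary is $m$. □

The next lemma rounds a boundary with respect to two graphs at once.

**Lemma 5.** *Let $J$ and $J'$ be graphs on the same set $V$ of $n$ vertices, all of whose components are $(C_1\log n)$-edge-connected. Let $q\in\mathbb R^V$ and $a\in\mathbb Z^V$. Suppose $q(Y)-a(Y)\in12\mathbb Z$ for the vertex set $Y$ of every component of either graph. Then there is an integer vector $m\equiv a\pmod{12}$ such that $m-q$ is $\frac14$-routable in both $J$ and $J'$.*

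*Proof.* In each component of $J$, choose a rooted spanning tree as in (F3), and let $T$ be the union of these trees. The sets consisting of a vertex and all its descendants form a laminar family. It includes the vertex sets of the components. Do the same for $J'$.

Apply (F2) to these two families and $y=(q-a)/12$, and put $m=a+12z$. The sum of $m-q=12(z-y)$ over any member of either family has absolute value less than 12. Its sum over a component $Y$ is zero, because $y(Y)$ is an integer.

From each non-root vertex of $T$, send to its parent the signed amount $(m-q)(L)$, where $L$ consists of that vertex and its descendants. This flow has boundary $m-q$. Hence

$$|(m-q)(S)|\le12\,\delta_T(S)\le\delta_J(S)/4\qquad\text{for all }S.$$

Now apply (F1). The same argument works for $J'$. □

Fix a partition $V=A\cup A'$. Given $x:V\to\{1,2\}$, define

$$V_i=x^{-1}(i),\qquad X=(A\cap V_1)\cup(A'\cap V_2),\qquad X'=V\setminus X.$$

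Call an edge *mixed* if its ends have different values. Write $e(S,S')$ for the number of edges of $G$ between disjoint sets $S$ and $S'$.

**Lemma 6.** *Let $G$ be $k$-connected, let $b$ be as in Theorem 3, and let $C_1\log n\le r\le k/11$. Suppose that:*

1. *the graphs $G[V_1]$ and $G[V_2]$, and the spanning subgraphs of $G[X]$ and $G[X']$ formed by the mixed edges, each have at least two vertices and are $r$-edge-connected;*
2. *$e(V_1,V_2)\equiv b(V_1)\pmod3$;*
3. *$e(A\cap V_1,A'\cap V_1)$ is even.*

*Then, with the values $x$, some orientation of $G$ has boundary $b$.*

Condition 2 is necessary, because a mixed edge carries $1$ or $-2$ from $V_1$ to $V_2$. Condition 3 is necessary when $G$ is bipartite with sides $A,A'$. In that case no mixed edge crosses $(X,X')$, and the condition counts the odd amounts on this cut.

*Proof.* Let $F$ be the set of mixed edges between $X$ and $X'$ if there are fewer than $r$ of them. Otherwise let $F=\emptyset$. Let $B$ be the spanning subgraph of mixed edges outside $F$, and let $M=G[V_1]\cup G[V_2]$.

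The components of $M$ are $V_1$ and $V_2$. The graph $B$ either has the two components $X,X'$ or is connected. In both cases, all these components are $r$-edge-connected.

Orient $F$ from $V_2$ to $V_1$, so that each of its edges carries 2. Subtract its boundary from $b$ to obtain an even vector $b'$. It remains to orient $G'=G-F$ with boundary $b'$.

For $\emptyset\ne S\ne V$ we have $\delta_{G'}(S)\ge k-|F|\ge10|F|$, and so

$$|b'(S)|\le\tfrac12\delta_G(S)+2|F|\le\tfrac12\delta_{G'}(S)+\tfrac52|F|\le\tfrac34\delta_{G'}(S).$$

Also $b'(V)=0$. By (F1), $b'$ is $\frac34$-routable in $G'$. Let $q$ be the boundary of the part of such a flow that lies on $B$. Then $q$ is $\frac34$-routable in $B$, and $b'-q$ is $\frac34$-routable in $M$. In particular,

$$q(Y)=0\ \text{ for each component }Y\text{ of }B,\qquad q(V_i)=b'(V_i)\ \text{ for }i=1,2. \tag{1}$$

Let $a_B$ be the boundary of $B$ oriented from $V_2$ to $V_1$. Let $a_M$ be the boundary of an arbitrary orientation of $M$.

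*Claim.* There is $a\in\mathbb Z^V$ such that

$$a\equiv a_B\ (\mathrm{mod}\ 3),\qquad b'-a\equiv a_M\ (\mathrm{mod}\ 2i)\ \text{ on }V_i\quad(i=1,2), \tag{2}$$

and $a(Y)\equiv q(Y)\pmod{12}$ for every component $Y$ of $B$ or $M$.

*Proof of the claim.* By the Chinese remainder theorem, choose $a$ with $a\equiv a_B\pmod3$ and $a\equiv b'-a_M\pmod4$ at every vertex. Then (2) holds. We compare the component sums of $a$ with (1).

Modulo 3, each component $Y$ of $B$ has $a(Y)\equiv a_B(Y)=0$. By condition 2,

$$a(V_1)\equiv-2|E(B)|\equiv e(V_1,V_2)-|F|\equiv b(V_1)+2|F|=b'(V_1).$$

Since $a(V)\equiv0=b'(V)$, we also get $a(V_2)\equiv b'(V_2)$.

Modulo 4, we have $a(V_i)\equiv b'(V_i)$, because $a_M(V_i)=0$. Hence $a(V)\equiv0\pmod4$, which proves the claim if $B$ is connected.

Suppose instead that $B$ has components $X$ and $X'$. The parity of $a_M(X)$ is that of the number of edges of $G[V_1]$ between $X$ and $X'$. This number is $e(A\cap V_1,A'\cap V_1)$, which is even. Since $b'$ is even, so is $a(X)$.

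Thus $a(X)$ and $a(X')$ are both 0 or both 2 modulo 4. In the latter case, add 6 to $a$ at one vertex of $X\cap V_1$ and at one vertex of $X'\cap V_1$. These vertices exist because $X$ and $X'$ each contain a mixed edge. The change preserves (2) and increases $a(V_1)$ by 12. It makes $a(X)$ and $a(X')$ divisible by 12, and the claim follows.

Apply Lemma 5 to $B$, $M$, $q$ and $a$. The resulting vector $m$ satisfies (2) in place of $a$. Moreover, $m=q+(m-q)$ is 1-routable in $B$, and $b'-m=(b'-q)-(m-q)$ is 1-routable in $M$.

Now apply Lemma 4 to $B$ with $w=3$, to $G[V_1]$ with $w=2$, and to $G[V_2]$ with $w=4$. This orients $B$ with boundary $m$ and $M$ with boundary $b'-m$. Together they have boundary $b'$. □

### 5.3 Choosing the Values

The two congruences can be repaired by a standard application of Ramsey's theorem.

**Lemma 7.** *There is an absolute constant $R$ with the following property. Let $P$ be a multilinear integer polynomial of degree at most 2 with $P(0)=0$. Every $\xi\in\{0,1\}^V$ differs in fewer than $R$ coordinates from some $\xi'\in\{0,1\}^V$ with $P(\xi')\equiv0\pmod6$.*

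*Proof.* By the pigeonhole principle and Ramsey's theorem, there is an $R$ with the following property. If the elements and pairs of an $R$-set are coloured with six colours, then some 12-subset has all its elements of one colour and all its pairs of one colour.

Among the zeros of $P$ modulo 6 in $\{0,1\}^V$, choose $\xi'$ nearest to $\xi$. Suppose they differ on a set $\Delta$ with $|\Delta|\ge R$. There are integers $\alpha_v,\alpha_{uv}$ such that, for every $T\subseteq\Delta$, resetting the coordinates of $\xi'$ in $T$ to those of $\xi$ changes $P$ by

$$\sum_{v\in T}\alpha_v+\sum_{\{u,v\}\subseteq T}\alpha_{uv}.$$

Choose $T$ of size 12 on which all $\alpha_v$ have one residue $\alpha$ and all $\alpha_{uv}$ have one residue $\alpha'$ modulo 6. The change is congruent to $12\alpha+66\alpha'\equiv0$. This gives a nearer zero, a contradiction. □

*Proof of Theorem 3.* Take $C$ sufficiently large in terms of $c,C_0,C_1$ and $R$. By (F4a), $G$ has a simple spanning bipartite $ck$-connected subgraph $H$. Let $A,A'$ be its sides.

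Choose the values $x(v)\in\{1,2\}$ independently and uniformly. Each of $V_1,V_2,X,X'$ is then a uniformly random subset of $V$.

Let $U$ be one of these four sets. By (F4b), $H[U]$ is $c^2k$-connected with probability at least $0.9$. By Chernoff's bound, a given vertex has fewer than $ck/4$ neighbours in $U$, in the graph $H$, with probability at most $\mathrm e^{-ck/16}$. We have $c^2k\le ck/4$, and $0.4+4n\mathrm e^{-ck/16}<1$ for large $C$. We can therefore fix $x$ so that, for all four sets $U$,

$$H[U]\text{ is }c^2k\text{-connected, and every vertex has at least }c^2k\text{ }H\text{-neighbours in }U. \tag{3}$$

Let $\xi_v$ be the indicator of $x(v)=1$, and define

$$P(\xi)=2\Big(\sum_{uv\in E}(\xi_u+\xi_v-2\xi_u\xi_v)-\sum_{v\in V}b(v)\xi_v\Big)+3\sum_{\substack{uv\in E\\u\in A,\ v\in A'}}\xi_u\xi_v .$$

Conditions 2 and 3 of Lemma 6 hold exactly when $P(\xi)\equiv0\pmod6$. By Lemma 7, we can satisfy both by changing fewer than $R$ values.

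Put $r=c^2k-R$. For large $C$ we have $C_1\log n\le r\le k/11$. Suppose that the change turns one of the four sets $U$ into $U^*$. By (3), $H[U\cap U^*]$ is $r$-connected, and every vertex has at least $r$ neighbours in it. Hence $H[U^*]$ is $r$-connected, and so $r$-edge-connected.

Finally, every edge of $H$ inside $X$ joins $A\cap V_1$ to $A'\cap V_2$, and is therefore mixed. The same holds inside $X'$, with $V_1$ and $V_2$ exchanged. So condition 1 also holds for the new values, and Lemma 6 completes the proof. □

**Corollary 1.** *Fix $K\ge2$. Let $\kappa_K(n)$ be the least $k$ such that every $k$-connected graph on $n$ vertices has $\operatorname{eq}(G)\le K$. Then, as $n\to\infty$,*

$$(1-o(1))\frac{\log n}{\log(\mathrm eK)}\le\kappa_K(n)\le\lceil C\log n\rceil .$$

*The same bounds hold if only simple graphs are considered.*

*Proof.* The upper bound is Theorem 3 with $b=0$. For the lower bound, apply Theorem 2 to the largest prime $p$ with $(\mathrm eK)^p+Kp\le n$, and use the prime number theorem. □

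**Corollary 2.** *Let $G$ be $(C\log n)$-connected, and let $\lambda$ be the minimum number of edges in a cut separating two vertices $s$ and $t$. For every even $\beta$ with $0\le\beta\le\lambda/2$, some orientation of $G$ carries an equal-flow of net value $\beta$ from $s$ to $t$ in which every edge carries 1 or 2. Here arcs are allowed to enter $s$ and to leave $t$.*

*Proof.* Apply Theorem 3 with $b(s)=\beta$, $b(t)=-\beta$, and $b=0$ elsewhere. □

## 6 Conclusion

Requiring equal outflows changes the theory of nowhere-zero flows substantially. No constant capacity suffices for 2-connected planar cubic graphs, or for graphs of any fixed connectivity. Yet capacity 2 suffices once the vertex connectivity reaches $C\log n$, and this order of growth cannot be lowered for any constant capacity.

Three questions remain open. For bridgeless cubic graphs, the worst-case equal-flow number is only known to lie between $n^{1/5}$ (for infinitely many $n$) and $2^{n/2}$. Our cubic examples have 2-edge-cuts, and we do not know whether the number is bounded on 3-connected cubic graphs. Finally, we do not know whether, for simple graphs, Theorem 3 holds with edge connectivity in place of vertex connectivity.
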